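\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,parskip}
\usepackage[round]{natbib}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Hcal}{\mathcal{H}}
\newcommand{\Scal}{\mathcal{S}}
\newcommand{\Fcal}{\mathcal{F}}

\title{An Elementary Proof of the Oracle Risk Bound\\ for Offline Contextual MDPs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The transition density of a contextual MDP can be estimated from one trajectory, without stationarity, by comparing candidates in pairs. The main theorem of \citet{BCB} is an oracle risk bound for such an estimator. Its proof bounds the mean and the variance of each comparison under the unknown density, and then invokes a martingale Bernstein inequality. We give a proof that needs none of these three results. One application of the arithmetic--geometric mean inequality removes the unknown density, so a comparison only has to be examined as if its first candidate were the truth. Antisymmetry then gives the risk bound with no case analysis and no integration of tails. The proof is self-contained, adds no hypotheses, and has explicit constants.
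\end{abstract}

\section{Introduction}\label{sec:intro}

In a contextual Markov decision process (contextual MDP; \citealp{Hallak}), the law of the next state depends on the current state, a control, and a context. In offline data, the controls and contexts may depend on the whole past and need not settle into a stationary regime. \citet{BCB} show that the transition density $s$ can nevertheless be estimated. Given a countable class $\Scal$ with complexity weights $\Delta$, their estimator $\hat s$ satisfies
\begin{equation}\label{eq:target}
\mathcal C\,\E\big[\Hcal^2(s,\hat s)\big]\le
\E\Big[\inf_{f\in\Scal}\Big\{\Hcal^2(s,f)+L\frac{\Delta(f)}{n}\Big\}\Big]
\qquad\text{for }L\ge L_0,
\end{equation}
where $\Hcal$ is the empirical Hellinger distance and $\mathcal C,L_0>0$ are universal.

\textbf{Goal.} We seek an elementary proof of \eqref{eq:target} at full strength. Thus $\Scal$ may be infinite, it need not contain $s$, its elements need not integrate to one, and the infimum stays inside the expectation. The test statistic is misprinted in the source, and we use its standard normalisation (Remark~\ref{rem:norm}).

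\textbf{Our Approach.} The estimator is built from a statistic $T(f,f')$ that compares two candidates. We control it through the scalar inequality
\begin{equation}\label{eq:idea}
s\,(e^z-1)\le(\sqrt s-\sqrt f)^2+f\,(z+3z^2),\qquad z\le 1/6.
\end{equation}
The left side, once integrated, is an exponential moment under the true law, minus one. On the right, $s$ occurs only in the approximation error, which \eqref{eq:target} allows us to pay.

\textbf{Intuition.} A bounded test that works when $f$ is the truth is automatically robust to Hellinger perturbations of $f$. Robustness therefore does not have to be extracted from the particular formula for $T$.

The existing proof spends its effort on two difficulties.
\begin{enumerate}
\item The mean and variance of $T(f,f')$ involve three functions, $s$, $f$ and $f'$. Each needs its own inequality, and the two must be balanced inside a concentration bound.
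\item The resulting tail bounds must be transferred to the selected candidate. This is done by splitting on the sign of a penalised comparison and then integrating the tail.
\end{enumerate}

\paragraph{Contributions.}
\begin{itemize}
\item \textbf{Reduction to the null hypothesis.} Inequality \eqref{eq:idea} reduces the first difficulty to a short computation with two numbers, in which $s$ does not appear.
\item \textbf{Selection without cases.} The second difficulty is settled by adding the comparisons of $f$ with $\hat s$ and of $\hat s$ with $f$. We obtain \eqref{eq:target} with $L_0=22$ and $\mathcal C=1/581$. We also dispense with the condition $\Delta\ge1$, which the earlier proof uses although the theorem does not assume it.
\end{itemize}

\textit{Outline:} Section~\ref{sec:background} reviews earlier work, and Section~\ref{sec:model} defines the estimator. Section~\ref{sec:results} gives the theorem, a sketch and two examples, and Section~\ref{sec:conclusions} discusses limitations. The complete proof consists of Appendices~\ref{app:thm} and~\ref{app:prop}.

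\section{Background and Related Research}\label{sec:background}

Estimation by robust tests goes back to Le Cam and Birg\'e; see \citet{Birge06}. The statistic $T$ is due to \citet{Baraud}. \citet{Sart} adapted it to Markov chains, and his Section~4.1 contains the selection rule studied here, with weights $\Delta\ge1$. \citet{BRH} treated controlled chains, and \citet{BCB} added contexts. The proof in the last paper draws on the lemmas of Baraud and Sart. These are the works closest to ours.

Analyses of related tests also pass through moments under the true law. This is so for the $\rho$-estimators of \citet[Assumption~2]{BB}, the test of \citet{Suresh}, and the posteriors of \citet{KA}. \citet{MBS} give a short account of the mean inequality for Baraud's test. \citet{BR} avoid concentration inequalities for a randomised estimator by working with Laplace transforms, which they bound through the first two moments under the true law. \citet{Birge13} bounds exponential moments directly, for a different test of likelihood-ratio type.

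Our ingredients have precedents. The mean inequality behind \eqref{eq:idea} is the one that gives the variational formula for the Hellinger affinity, from which \citet[Proposition~1]{Baraud} constructs $T$. Hellinger changes of measure are also common in interactive decision making; see \citet[Lemma~A.11]{FKQR} and, for exponential moments, \citet{FRSS}. The identity in our Lemma~\ref{lem:null} is a special case of the computation in \citet[Proposition~2]{Baraud}. Multiplying conditional exponential moments is the usual first step in martingale concentration, and summing them with weights $e^{-\Delta}$ follows \citet{BC} and \citet{Zhang}. Our contribution is to use the change of measure so that no mean or variance bound under $s$ is needed, and to shorten the selection step. We have not seen this route to \eqref{eq:target} elsewhere. No cited result is used in the proof.

\textbf{Question.} Does the oracle bound follow from the behaviour of $T(f,f')$ at $s=f$ alone? We show that it does.

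\section{Problem Formulation}\label{sec:model}

Let $\chi$, $\mathbb I$ and $\mathcal G$ be measurable spaces of states, controls and contexts. Let $\mu$ be a $\sigma$-finite measure on $\chi$, and put $\mathbb X=\chi\times\mathbb I\times\mathcal G\times\chi$. Write $Y_i=(X_i,a_i,G_i)$ and $\Fcal_i=\sigma(Y_0,\dots,Y_i)$. We observe $Y_0,\dots,Y_{n-1}$ and $X_n$.

The transition density is a measurable function $s:\mathbb X\to[0,\infty)$ such that, given $\Fcal_i$, the state $X_{i+1}$ has $\mu$-density $s(Y_i,\cdot)$. Nothing is assumed about how the controls and contexts are generated.

\subsection{Definitions}

The random measure $\lambda_n$ on $\mathbb X$ is given by
\[
\int h\,d\lambda_n=\frac1n\sum_{i=0}^{n-1}\int h(Y_i,y)\,\mu(dy).
\]
For numbers $p,q\ge0$, set
\begin{gather*}
D(p,q)=\frac{(\sqrt q-\sqrt p)^2}{2},\qquad
\psi(p,q)=\frac{\sqrt q-\sqrt p}{\sqrt{2(p+q)}},\\
k(p,q)=\frac12\Big[\sqrt{\tfrac{p+q}{2}}\,(\sqrt q-\sqrt p)+p-q\Big],
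\end{gather*}
with $\psi(0,0)=0$. Both $\psi$ and $k$ are antisymmetric, and $|\psi|\le1/\sqrt2$.

A \emph{candidate} is a measurable $f:\mathbb X\to[0,\infty)$ that is $\lambda_n$-integrable almost surely. For candidates $f,f'$, define
\begin{align}
\Hcal^2(f,f')&=\int D(f,f')\,d\lambda_n,\notag\\
T(f,f')&=\frac1n\sum_{i=0}^{n-1}\psi(f,f')(Y_i,X_{i+1})+\int k(f,f')\,d\lambda_n.\label{eq:T}
\end{align}
The integrals are finite because $D(p,q)$ and $|k(p,q)|$ are at most $p+q$. As in \citet{BCB}, we fix
\[
\alpha=\tfrac12\big(1-\tfrac1{\sqrt2}\big)=0.146\ldots>\tfrac17.
\]

\begin{definition}\label{def:est}
Let $\Scal$ be a nonempty countable class of candidates, let $\Delta:\Scal\to[0,\infty)$, and let $L>0$. Put
\[
K(f,f')=\alpha\Hcal^2(f,f')+T(f,f')+L\,\frac{\Delta(f)-\Delta(f')}{n},
\qquad \vartheta(f)=\sup_{f'\in\Scal}K(f,f').
\]
The estimator $\hat s$ is any measurable choice in $\Scal$ with $\vartheta(\hat s)\le\inf_{\Scal}\vartheta+1/n$. This includes exact minimisers.
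\end{definition}

\begin{remark}\label{rem:norm}
Formula \eqref{eq:T} is the statistic of \citet[equation~(2)]{Sart}. The display in \citet[Section~3.1]{BCB} has $\psi/2$ and $2k$ in place of $\psi$ and $k$, although their appendix works with $\psi$. These factors have to be corrected, since \eqref{eq:target} is false with them. Appendix~\ref{app:norm} gives a counterexample.
\end{remark}

\section{Theoretical Results}\label{sec:results}

We need one assumption.

\begin{assumption}\label{ass}
The weights satisfy $\sum_{f\in\Scal}e^{-\Delta(f)}\le1$.
\end{assumption}

This is part of Assumption~1 of \citet{BCB}. Their other conditions (compact spaces, and finite-dimensional candidates bounded by one) play no role below.

\subsection{Oracle Risk Bound}

\begin{theorem}\label{thm}
Under Assumption~\ref{ass}, for all $n\ge1$ and $L\ge22$,
\[
\alpha\,\E\big[\Hcal^2(s,\hat s)\big]\le
\E\Big[\inf_{f\in\Scal}\Big\{85\,\Hcal^2(s,f)+4L\frac{\Delta(f)}n\Big\}\Big].
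\]
In particular, \eqref{eq:target} holds with $L_0=22$ and $\mathcal C=1/581<\alpha/85$.
\end{theorem}

The proof compares the loss with the infimum on each trajectory, up to a single remainder that does not depend on $f$. This is why the infimum can stay inside the expectation.

\begin{proof}[Proof sketch]
\textbf{Step I.} Apply \eqref{eq:idea} with $z=\psi(f,f')/21$. The last term of \eqref{eq:idea} is then at most $-(k+\alpha D)/21$.

\textbf{Step II.} Integrate over the next state and multiply over time. This shows that
\begin{equation}\label{eq:M}
M(f,f')=\exp\Big\{\frac n{21}\big[\alpha\Hcal^2(f,f')+T(f,f')\big]-2n\Hcal^2(s,f)\Big\}
\end{equation}
has mean at most one.

\textbf{Step III.} One weighted sum of these variables bounds every $K(f,f')$. The identity $K(f,\hat s)+K(\hat s,f)=2\alpha\Hcal^2(f,\hat s)$ turns this into a bound on the loss.
\end{proof}

\subsection{Examples}

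The proof uses only three facts about the test: $\psi$ and $k$ are antisymmetric, $\psi/21\le1/6$, and
\begin{equation}\label{eq:null}
p\psi+\tfrac17p\psi^2+k+\alpha D\le0\qquad\text{at every }(p,q)\in[0,\infty)^2.
\end{equation}
Variants of the theorem are therefore quick to check.

\begin{example}[The score used in $\rho$-estimation]
Take the score $\psi=(\sqrt q-\sqrt p)/(\sqrt q+\sqrt p)$ of \citet{BB}, with $\psi(0,0)=0$, and take $k=(p-q)/4$. For $p+q>0$, put $w=\sqrt p/(\sqrt p+\sqrt q)\in[0,1]$. Then
\[
p\psi+k=-\big(\tfrac12+w\big)D,\qquad p\psi^2=2w^2D.
\]
So \eqref{eq:null} holds, and Theorem~\ref{thm} is valid with the same constants when this test is used in Definition~\ref{def:est}.
\end{example}

\begin{example}[Estimation on a subset]
Suppose that all $f\in\Scal$ vanish outside a measurable set $A\subset\mathbb X$. Then $z=\psi(f,f')/21$ also vanishes outside $A$, so $s(e^z-1)=s\mathbf 1_A(e^z-1)$. Applying \eqref{eq:idea} to $s\mathbf 1_A$, the same proof gives Theorem~\ref{thm} with $s\mathbf 1_A$ in place of $s$ on both sides. This covers the restricted form of the result mentioned by \citet{BCB}.
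\end{example}

\section{Conclusions}\label{sec:conclusions}

The oracle bound for contextual MDPs follows from two scalar inequalities, the tower property, and antisymmetry. The first inequality does not involve the test, and the second does not involve the true density. Together they replace the mean bound, the variance bound and the Bernstein inequality of the earlier proof.

\paragraph{Limitations and future outlooks.} We have not optimised the constants. The factor in front of $\Hcal^2(s,f)$ is larger than a mean--variance analysis can give, and it would be of interest to reduce it with an equally short argument. The estimator remains as costly to compute as before. We do not address the results of \citet{BCB} on costs and policy evaluation.

\begin{thebibliography}{99}
\small
\bibitem[Banerjee et~al.(2025)]{BRH}
I.~Banerjee, V.~Rao and H.~Honnappa. Adaptive estimation of the transition density of controlled Markov chains. arXiv:2505.14458, 2025.

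\bibitem[Baraud(2011)]{Baraud}
Y.~Baraud. Estimator selection with respect to Hellinger-type risks. \emph{Probab. Theory Related Fields}, 151:353--401, 2011. Numbering as in arXiv:0905.1486.

\bibitem[Baraud and Birg\'e(2018)]{BB}
Y.~Baraud and L.~Birg\'e. Rho-estimators revisited: general theory and applications. \emph{Ann. Statist.}, 46:3767--3804, 2018. Numbering as in arXiv:1605.05051.

\bibitem[Baraud and Romon(2026)]{BR}
Y.~Baraud and G.~Romon. Statistical inference via T-posterior randomised estimators. arXiv:2605.03674, 2026.

\bibitem[Barron and Cover(1991)]{BC}
A.~R. Barron and T.~M. Cover. Minimum complexity density estimation. \emph{IEEE Trans. Inform. Theory}, 37:1034--1054, 1991.

\bibitem[Bhattacharyya et~al.(2026)]{BCB}
R.~Bhattacharyya, S.~Chakrabarty and I.~Banerjee. Adaptive estimation and optimal control in offline contextual MDPs without stationarity. arXiv:2605.03393, 2026.

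\bibitem[Birg\'e(2006)]{Birge06}
L.~Birg\'e. Model selection via testing: an alternative to (penalized) maximum likelihood estimators. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.}, 42:273--325, 2006.

\bibitem[Birg\'e(2013)]{Birge13}
L.~Birg\'e. Robust tests for model selection. In \emph{From Probability to Statistics and Back}, IMS Collections 9, pages 47--64, 2013.

\bibitem[Foster et~al.(2021)]{FKQR}
D.~J. Foster, S.~M. Kakade, J.~Qian and A.~Rakhlin. The statistical complexity of interactive decision making. arXiv:2112.13487, 2021.

\bibitem[Foster et~al.(2022)]{FRSS}
D.~J. Foster, A.~Rakhlin, A.~Sekhari and K.~Sridharan. On the complexity of adversarial decision making. In \emph{NeurIPS}, 2022.

\bibitem[Hallak et~al.(2015)]{Hallak}
A.~Hallak, D.~Di~Castro and S.~Mannor. Contextual Markov decision processes. arXiv:1502.02259, 2015.

\bibitem[Khribch and Alquier(2026)]{KA}
E.~M. Khribch and P.~Alquier. Robust Bayesian inference via variational approximations of generalized rho-posteriors. arXiv:2601.07325, 2026.

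\bibitem[Modak et~al.(2025)]{MBS}
E.~Modak, S.~Balakrishnan and A.~T. Suresh. On robust hypothesis testing with respect to the Hellinger distance. arXiv:2510.16750, 2025.

\bibitem[Sart(2014)]{Sart}
M.~Sart. Estimation of the transition density of a Markov chain. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.}, 50:1028--1068, 2014. Numbering as in arXiv:1210.5165.

\bibitem[Suresh(2021)]{Suresh}
A.~T. Suresh. Robust hypothesis testing and distribution estimation in Hellinger distance. In \emph{AISTATS}, pages 2962--2970, 2021.

\bibitem[Zhang(2006)]{Zhang}
T.~Zhang. From $\varepsilon$-entropy to KL-entropy: analysis of minimum information complexity density estimation. \emph{Ann. Statist.}, 34:2180--2210, 2006.
\end{thebibliography}

\appendix

\section{Proofs}

\subsection{Proof of Theorem~\ref{thm}}\label{app:thm}

We use the following proposition, proved in Appendix~\ref{app:prop}.

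\begin{proposition}\label{prop}
For all candidates $f,f'$, the variable in \eqref{eq:M} satisfies $\E[M(f,f')]\le1$.
\end{proposition}

Put $Z=\sum_{f,f'\in\Scal}e^{-\Delta(f)-\Delta(f')}M(f,f')$. By Proposition~\ref{prop} and Assumption~\ref{ass}, $\E[Z]\le1$, so $0<Z<\infty$ almost surely. Each term of the sum is at most $Z$. Taking logarithms gives, for all $f,f'\in\Scal$,
\[
\alpha\Hcal^2(f,f')+T(f,f')\le42\,\Hcal^2(s,f)+\frac{21}{n}\big[\Delta(f)+\Delta(f')+\log Z\big].
\]
For $f\ne f'$, Assumption~\ref{ass} gives $e^{-\Delta(f)}e^{-\Delta(f')}\le1/4$. Hence $\mathbf 1_{f\ne f'}\le\Delta(f)+\Delta(f')$ for all $f,f'$. Since $L\ge22$, it follows that
\[
K(f,f')+\frac{\mathbf 1_{f\ne f'}}{n}\le R(f):=42\,\Hcal^2(s,f)+2L\frac{\Delta(f)}n+\frac{21\log Z}{n}.
\]
In particular $\vartheta(f)\le R(f)$. By Definition~\ref{def:est}, $K(\hat s,f)\le\vartheta(\hat s)\le\vartheta(f)+\mathbf 1_{f\ne\hat s}/n$. As $T$ is antisymmetric,
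\[
2\alpha\Hcal^2(f,\hat s)=K(f,\hat s)+K(\hat s,f)
\le K(f,\hat s)+\frac{\mathbf 1_{f\ne\hat s}}n+\vartheta(f)\le2R(f).
\]
Now use $\Hcal^2(s,\hat s)\le2\Hcal^2(s,f)+2\Hcal^2(f,\hat s)$ and $2\alpha<1$. Since $f$ is arbitrary,
\[
\alpha\Hcal^2(s,\hat s)\le\inf_{f\in\Scal}\Big\{85\,\Hcal^2(s,f)+4L\frac{\Delta(f)}n\Big\}+\frac{42\log Z}{n}.
\]
Bound $\log Z$ by $Z-1$ and take expectations. \qed

\section{Proofs of Auxiliary Results}

\subsection{Proof of Proposition~\ref{prop}}\label{app:prop}

We first prove the two scalar inequalities, \eqref{eq:idea} and \eqref{eq:null}.

\begin{lemma}\label{lem:transfer}
For $r,p\ge0$ and $z\le1/6$, we have $r(e^z-1)\le(\sqrt r-\sqrt p)^2+p(z+3z^2)$.
\end{lemma}

\begin{proof}
Let $c=2-e^z$. From $e^z\le1/(1-z)$ we get $c\ge(1-2z)/(1-z)>0$. Since $2\sqrt{rp}\le cr+p/c$,
\[
r(e^z-1)-(\sqrt r-\sqrt p)^2=2\sqrt{rp}-cr-p\le p\Big(\frac1c-1\Big)\le\frac{pz}{1-2z}.
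\]
Finally, $z/(1-2z)=z+2z^2/(1-2z)\le z+3z^2$.
\end{proof}

\begin{lemma}\label{lem:null}
At every $(p,q)\in[0,\infty)^2$, we have $p\psi+\frac17p\psi^2+k+\alpha D\le0$.
\end{lemma}

\begin{proof}
Put $u=\sqrt p$, $v=\sqrt q$ and $m=\sqrt{(p+q)/2}$, so that $v-u=2m\psi$. The vectors $(u,v)/\sqrt2$ and $(u,u)/\sqrt2$ have lengths $m$ and $u$ and lie at distance $\sqrt D$. Hence $(m-u)^2\le D$. Also $k+D=\frac12(v-u)(m-2u)=\psi\,(m^2-2mu)$, and therefore
\[
p\psi+k=\psi\,(m-u)^2-D\le\Big(\frac1{\sqrt2}-1\Big)D=-2\alpha D.
\]
It remains to note that $p\psi^2\le2m^2\psi^2=D$ and $1/7<\alpha$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop}]
Let $z=\psi(f,f')/21$, a function on $\mathbb X$ with $|z|<1/6$. Lemmas~\ref{lem:transfer} and~\ref{lem:null} give, pointwise,
\[
s\,(e^z-1)\le b:=(\sqrt s-\sqrt f)^2-\frac{k(f,f')+\alpha D(f,f')}{21}.
\]
The variable $b_i=\int b(Y_i,y)\,\mu(dy)$ is finite and $\Fcal_i$-measurable. Since $s(Y_i,\cdot)$ is the conditional density of $X_{i+1}$,
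\[
\E\big[e^{z(Y_i,X_{i+1})}\,\big|\,\Fcal_i\big]
=1+\int\big[s\,(e^z-1)\big](Y_i,y)\,\mu(dy)\le1+b_i\le e^{b_i}.
\]
By \eqref{eq:T} and \eqref{eq:M}, $M(f,f')=\prod_{i=0}^{n-1}e^{z(Y_i,X_{i+1})-b_i}$. Conditioning in turn on $\Fcal_{n-1},\dots,\Fcal_0$ gives $\E[M(f,f')]\le1$.
\end{proof}

\subsection{The Counterexample for Remark~\ref{rem:norm}}\label{app:norm}

This example is not part of the proof of Theorem~\ref{thm}. Let $\mu$ be Lebesgue measure on $\chi=[0,1]$, let $s\equiv1$, and let $\Scal$ consist of the constants $1$ and $1/4$, with $\Delta\equiv1$. These choices satisfy Assumption~1 of \citet{BCB}. With $\psi/2$ and $2k$ in \eqref{eq:T}, every sample gives
\[
T(1,\tfrac14)=\frac34-\frac{7\sqrt{10}}{40}>\frac16,\qquad \Hcal^2(1,\tfrac14)=\frac18.
\]
Thus $\vartheta(1)>1/6$ and $\vartheta(1/4)=0$, which forces $\hat s=1/4$ for $n\ge6$. The risk is then $1/8$, while the right side of \eqref{eq:target} is at most $L/n$. So \eqref{eq:target} fails for large $n$ with the printed factors.

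\end{document}
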